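# On the Price of an Unknown Constraint in Constrained Particle Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—A constrained filter is accurate if the state is likely to stay in the constraining sets. We ask what is lost when only the shape and size of these sets are known, so that the filter must place its own sets online. For families of closed sets that are closed under limits, the price is a constant $C$ given by a fractional covering number. It equals 2 for intervals and boxes, where it is attained by cutting equal tails. It equals the Helly number when the filter uses sets of the same family as the constraint. With infinitely many particles and observations generated by the model, the mean total variation error is at most $C$ times the probability of violating the best constraint sequence. If the state is revealed after each loss of track, the expected number of losses is at most $C$ times that of the best tracker. Both bounds hold at every horizon, with no mixing assumption. Over models in which the constraint may be inactive on some states, no online rule, even a randomized one, improves on $C$. In contrast, keeping the most probable interval has no such guarantee. A finite-particle bound is given under an integrability condition.**

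***Index Terms*—Constrained Particle Filter; Oracle Inequality; Loss of Track; Helly Number.**

## I. Introduction

Tracking and navigation algorithms often confine their particles to a gate, such as an interval, a box or a ball. The size of the gate may be dictated by a sensor or by a computational budget. Its position must usually be inferred from the filter itself, and probability left outside it is discarded.

Amor, Bouaynaya, Shterenberg and Chebbi [1] analyze this approach, known as pointwise density truncation (PoDeT). Their truncation operator $T$ conditions a measure $\mu$ on a set that depends on $\mu$ and has probability at least $1-\eta$. They bound the error by $\eta C_t$, where the constant obtained grows exponentially in $t$. They leave the choice of the set unspecified.

There are two main ways to improve bounds of this type. The first assumes stability or suitable conditions on prescribed sets, and gives bounds that are uniform in time [2], [3]. The second averages over the observations, and gives an error that grows linearly in time without mixing [4]. Neither compares the sets in use with the best possible sets. Such a comparison underlies the problem of maximizing the time to loss of lock, which Fischler and Schuss [5] treat asymptotically for small noise.

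In this letter, we ask whether a truncation that sees only the current measure can compete with every constraint sequence, including one designed with knowledge of the whole model. We will show that it can, and determine the exact price in terms of the geometry of the sets. The essential requirement is that the discarded mass be *dispersed*: no admissible constraint should contain most of it. Making the discarded mass as small as possible at each step can fail completely.

Discarding mutually incompatible items in equal amounts is the idea of the local-ratio method for vertex cover [6] and of the Misra–Gries counter algorithm [7], and Lemma 2 adapts their charging argument. The closest precedent for our lower bound is the optimality of the factor 2 for online vertex cover under edge arrivals [8]. To our knowledge, the filtering inequalities and the formula for general families are new.

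## II. Constrained Particle Filtering

### A. Unconstrained State-Space Model

Let $X_t\in\mathbb R^{n_x}$ be a Markov chain with initial law $\mu_0$ and kernels $K_t$. Given the chain, the observations $Y_t$ are independent, with densities $g_t(y|X_t)$. The posterior satisfies $\nu_t=a_t\circ b_t(\nu_{t-1})$, where $b_t(\nu)=\nu K_t$ and $a_t$ is the Bayes update. Unlike in [1], the observations are random and follow this model.

We write $(\mu,f)=\int f\,d\mu$ and $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$. The total mass of a measure, or of the variation of a signed measure, is $|\mu|$.

### B. Constraints and Windows

Constraints act through measurable functions $\phi_t:\mathbb R^{n_x}\to\mathbb R^d\cup\{*\}$. The value $*$ means that the constraint is inactive at that state, and it counts as a member of every set below. The functions need not take this value.

Fix two families of closed subsets of $\mathbb R^d$: the *constraints* $\mathcal I$, and the *windows* $\mathcal J$ available to the filter. We assume throughout that:

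- each family contains the empty set and is compact under Kuratowski convergence;
- every point belongs to some constraint;
- no window is all of $\mathbb R^d$.

The translates of a nonempty compact set, with the empty set added, satisfy these conditions. Recall that if $D_n\to D$, $z_n\in D_n$ and $z_n\to z$, then $z\in D$.

A *constraint sequence* is a measurable choice $I_t=I_t(Y_{1:t-1})\in\mathcal I$. Put

$$\theta=\inf\{t\ge1:\phi_t(X_t)\notin I_t\},\qquad \delta_t=P(\theta\le t).\tag{1}$$

With infinitely many particles, PoDeT with these sets computes the posterior conditioned on $\theta>t$. Hence $\delta_t$ is exactly its mean total variation error on the space of trajectories. This is our benchmark.

### C. The Price of an Unknown Constraint

Call a finite set $F\subset\mathbb R^d$ *infeasible* if no window contains it. Define

$$\alpha(F)=\min_{\lambda\in\mathcal P(F)}\max_{I\in\mathcal I}\lambda(I),\qquad \alpha=\sup_{F\text{ infeasible}}\alpha(F),\qquad C=\frac1{1-\alpha},\tag{2}$$

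where $\mathcal P(F)$ is the set of probability measures on $F$. By linear programming duality, $1/\alpha(F)$ is the fractional covering number of $F$ by constraints.

Given a constraint function $\phi$, a finite measure $r$ is *dispersed* if

$$r(\phi\in I)\le\alpha|r|\qquad\text{for all }I\in\mathcal I.\tag{3}$$

Sums and averages of dispersed measures are dispersed.

## III. Optimality Properties

### A. Dispersed Truncation of Measures

**Lemma 1.** *Every finite measure can be written as $\mu=q+r$, where $q,r\ge0$, $r$ is dispersed, and $q$ is carried by $\{\phi\in J\}$ for some window $J$.*

*Proof.* Let $\bar\mu$ be the image of $\mu$ under $\phi$, restricted to $\mathbb R^d$. Consider the functions $0\le u\le1$ such that $\int_Iu\,d\bar\mu\le\alpha\int u\,d\bar\mu$ for all $I\in\mathcal I$. They form a nonempty weak-* compact subset of $L^\infty(\bar\mu)$. Choose one with the largest integral, and let $S$ be the support of $\mu'=(1-u)\bar\mu$.

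Suppose that no window contains $S$. Then $S$ has an infeasible finite subset $F$. Otherwise, take windows containing the first $n$ points of a dense sequence in $S$; any subsequential limit would contain $S$.

For small $\varepsilon$, the following holds: if a constraint meets the ball $B(z,\varepsilon)$ for every $z$ in a subset $F'\subset F$, then some constraint contains $F'$. Indeed, there are finitely many subsets, and a failure along $\varepsilon\to0$ would contradict compactness of $\mathcal I$.

Let $\lambda$ attain $\alpha(F)$, and put

$$\mu''=\sum_{z\in F}\lambda(z)\,\mu'(\,\cdot\mid B(z,\varepsilon)).$$

This probability measure gives every constraint mass at most $\alpha$, and it is bounded by a multiple of $\mu'$. Adding a small multiple of it to $u\bar\mu$ contradicts maximality. Thus $S$ lies in a window, and we take $r=(u\circ\phi)\mu$ with $u(*)=0$. □

The choice can be made universally measurable. The map $(\bar\mu,D)\mapsto\bar\mu(D)$ is jointly upper semicontinuous, so the admissible decompositions and windows form a Borel relation. The Jankov–von Neumann theorem [9, Thm. 18.1] then supplies a selection. We choose it for probability measures, extend it by scaling, and take $r=0$ whenever $\mu$ is already carried by a window.

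Define the *dispersed truncation* by $T\mu=q/|q|$. Whenever a normalizing mass vanishes, the corresponding estimate may be any probability measure.

For intervals, $T$ is explicit. Let constraints have length $v_0$ and windows have length $v\ge v_0$. Let $Q$ be the quantile function of the normalized measure $\bar\mu$. Remove the two quantile levels $s$ and $1-s$ for every $s<1/2$ such that

$$Q(1-s)-Q(s)>v.\tag{4}$$

What remains fits in a window. A constraint contains at most one point of each removed pair, so (3) holds with $\alpha=1/2$. If $\bar\mu$ has no atoms, this is PoDeT with an *equal-tailed* interval. For boxes, apply (4) to each coordinate in turn.

**Proposition 1.** *The constant in (2) takes the following values.*

*(a) For translates of an axis-parallel box, with window sides at least as long as the constraint sides, $C=2$ in every dimension.*

*(b) If $\mathcal I=\mathcal J$, then $C$ is the Helly number, that is, the supremum of the sizes of minimal infeasible sets. For translates of a convex body, $C\le d+1$, with equality for Euclidean balls.*

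*(c) For Euclidean balls with constraint radius $\rho_0>0$ and window radius $\rho>\rho_0$, put $\gamma=(1-\rho_0^2/\rho^2)^{1/2}$. Then*

$$\min\{d+1,\lceil1/\gamma\rceil\}\le C\le\min\{d+1,\,1+1/\gamma\}.\tag{5}$$

*Proof.* Enlarging $F$ can only decrease $\alpha(F)$, so it suffices to consider minimal infeasible sets.

(a) Such a set consists of two points that no constraint contains together. Hence $\alpha(F)=1/2$.

(b) Let $F$ be minimal, with $j$ points. The uniform law gives $\alpha(F)\le1-1/j$. Any law has a point of mass at most $1/j$, and the other points lie in a constraint. Thus $\alpha(F)=1-1/j$. Helly's theorem [10] gives $j\le d+1$ for translates of a convex body. For balls, equality is attained by a regular simplex that is slightly too large to fit.

(c) The bound $d+1$ follows from (b). For the other upper bound, we use the barycenter argument behind Jung's theorem [10]. Let the smallest ball containing an infeasible $F$ have center $0$ and radius $R>\rho$. There is a law $\lambda$ on $F\cap\{|z|=R\}$ with mean zero. If $I=B(x,\rho_0)$ contains such a point $z$, then $x\ne0$ and

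$$\frac{\langle z,x\rangle}{|x|}\ge\frac{R^2-\rho_0^2+|x|^2}{2|x|}\ge\sqrt{R^2-\rho_0^2}\ge\gamma R.$$

Integrating $\langle z,x\rangle/|x|$ against $\lambda$ gives $0\ge\gamma\lambda(I)-(1-\lambda(I))$. Hence $\alpha\le1/(1+\gamma)$.

For the lower bound, take $j=\min\{d,\lceil1/\gamma\rceil-1\}$ and a regular $j$-simplex whose circumradius $R$ is slightly above $\rho$. Its facets have circumradius $R(1-j^{-2})^{1/2}\le\rho_0$. As in (b), $\alpha(F)\ge j/(j+1)$. □

For example, spherical windows 10% wider than the constraint give $C<3.41$ in every dimension.

### B. Error Bounds of the Constrained Filter

Assume $\alpha<1$ in this subsection. We run the filter in unnormalized form:

$$\sigma_0=\mu_0,\qquad \sigma_{t-1}K_t=q_t+r_t,\qquad \sigma_t=g_t(y_t|\cdot)\,q_t.\tag{6}$$

Here Lemma 1 supplies the decomposition and a window $J_t$. The estimate is $\widehat\nu_t=\sigma_t/|\sigma_t|=a_t\circ T\circ b_t(\widehat\nu_{t-1})$. The second truncation used in [1] would act as the identity. Let $\zeta$ be the first $t$ with $\phi_t(X_t)\notin J_t$.

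**Lemma 2.** *Let nonnegative measures satisfy (6), where $q_t,r_t$ depend only on $y_{1:t-1}$ and $r_t$ is dispersed. On an extension of the probability space, there is a random time $\tau$ such that*

$$\begin{aligned}P(\tau>t,\,X_t\in dx,\,Y_{1:t}\in dy)&=\sigma_t(dx)\,dy,\\ P(\tau=t,\,X_t\in dx,\,Y_{1:t-1}\in dy)&=r_t(dx)\,dy.\end{aligned}\tag{7}$$

*Moreover, for every constraint sequence and every $t$,*

$$P(\tau\le t)\le C\,P(\theta\le\tau\le t).\tag{8}$$

*Proof.* At time $t$, kill the trajectory with probability $\frac{dr_t}{d(\sigma_{t-1}K_t)}(X_t)$, using independent randomization. Let $\tau$ be the first killing time. Then (7) follows by induction from (6).

Since $I_s$ is determined by $y_{1:s-1}$, (3) and (7) give

$$P(\tau=s,\,\theta>s)\le\int r_s(\phi_s\in I_s)\,dy_{1:s-1}\le\alpha P(\tau=s).$$

Therefore $(1-\alpha)P(\tau=s)\le P(\theta\le\tau=s)$. Sum over $s\le t$. □

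**Theorem 1.** *For every model, every constraint sequence and every $t$, the dispersed filter satisfies*

$$P(\zeta\le t)\le C\delta_t,\qquad E\|\widehat\nu_t-\nu_t\|_{TV}\le C\delta_t.\tag{9}$$

*Moreover, with $\delta_\infty=P(\theta<\infty)$ and any $\varepsilon>0$,*

$$P\Big(\sup_t\|\widehat\nu_t-\nu_t\|_{TV}>\varepsilon\Big)\le C\delta_\infty/\varepsilon.\tag{10}$$

*The same error bounds hold for ordinary PoDeT run with the windows $J_t$.*

*Proof.* Since $q_t$ is carried by $\{\phi_t\in J_t\}$, we have $\tau\le\zeta$ almost surely. With (8), this proves the first bound.

By (7), $\widehat\nu_t$ is the law of $X_t$ given $Y_{1:t}$ and $\tau>t$. Hence

$$\|\widehat\nu_t-\nu_t\|_{TV}\le P(\tau\le t\mid Y_{1:t}).$$

The right side is a nonnegative submartingale with mean at most $C\delta_t$. This gives (9), and Doob's inequality gives (10). For ordinary PoDeT, replace $\tau$ by $\zeta$. □

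Observe that $\delta_t$ counts a trajectory only once, however often it violates the constraints. Also, a single filter satisfies (9) for all constraint sequences and all horizons.

In a stationary model, $\delta_t$ will typically approach one. The relevant quantity is then the rate at which the track is lost. Consider trackers that announce a set before each observation. If $\phi_t(X_t)$ falls outside that set, a *loss* is recorded and $X_t$ is revealed to the tracker. After a loss, the dispersed tracker restarts (6) from the point mass at $X_t$.

A *competitor* is any tracker with sets in $\mathcal I$. It may use the whole model, the past observations, an independent random seed, and the times and states of its own past losses.

**Theorem 2.** *Let $\Lambda_t$ and $\Lambda'_t$ count the losses up to time $t$ of the dispersed tracker and of any competitor. For every model and every $t$,*

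$$E\Lambda_t\le C\,E\Lambda'_t.\tag{11}$$

*Proof.* Let $\zeta_1<\zeta_2<\cdots$ be the loss times of the dispersed tracker, and put $\zeta_0=0$. Let $\mathcal G_0$ be generated by the competitor's seed. For $j\ge1$, let $\mathcal G_j$ also contain all states and observations up to time $\zeta_j$.

Condition on $\mathcal G_j$, with $\zeta_j<t$. The future follows the model started from $X_{\zeta_j}$, or from $\mu_0$ if $j=0$. Until $\zeta_{j+1}$, our tracker runs (6) for this model.

Let $\theta_j$ be the competitor's first loss after $\zeta_j$. The sets that it would announce in the absence of further losses depend only on $\mathcal G_j$ and the subsequent observations. They form a constraint sequence with exit time $\theta_j$.

Apply (8), with killing time $\tau\le\zeta_{j+1}$, to obtain

$$P(\zeta_{j+1}\le t\mid\mathcal G_j)\le C\,P\big(\theta_j\le\min(\zeta_{j+1},t)\mid\mathcal G_j\big).$$

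Take expectations and sum over $j$. The intervals $(\zeta_j,\zeta_{j+1}]$ are disjoint, so no loss of the competitor is counted twice. □

In particular, the long-run loss rate of the equal-tailed tracker is at most twice that of the best tracker with intervals of the same length.

Two extensions require no change in these proofs. The families may depend on time, if $\alpha$ is replaced by its supremum. The sets may also depend on $Y_t$, if truncation is performed after the update.

We now return to finitely many particles. Let $c^N$ replace a probability measure by the empirical measure of $N$ independent samples. The constrained particle filter of [1] becomes

$$\widehat\nu^N_t=c^N\circ a_t\circ c^N\circ T\circ b_t(\widehat\nu^N_{t-1}),\qquad\widehat\nu_0^N=\mu_0.\tag{12}$$

**Theorem 3.** *Suppose that the kernels have densities, and let $\kappa\ge1$. Assume that, for every $s\le t$ and every window $J$, there is a function $G$ with $\iint G\,dy\,dx'\le\kappa$ such that*

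$$g_s(y|x)K_{s+1}(x'|x)\le G(y,x')\qquad\text{whenever }\phi_s(x)\in J.$$

*Then, for every constraint sequence and every bounded measurable $f$,*

$$E|(\widehat\nu_t^N-\nu_t,f)|\le\Big(2C\delta_t+\frac{4\kappa t}{\sqrt N}\Big)\|f\|_\infty.\tag{13}$$

*Proof.* Take $\|f\|_\infty=1$. For a fixed observation sequence, run (12) without normalizing, with each sampling step preserving total mass:

$$\sigma_{s-1}K_s=q_s+r_s,\qquad\sigma_s=g_s\,(q_s+\Delta_s)+\Delta'_s.$$

Here $\Delta_s$ and $\Delta'_s$ are the two sampling errors. Both are conditionally centered. Thus the means of $\sigma_s,q_s,r_s$ over the sampling satisfy (6), and the mean of $r_s$ is dispersed. Lemma 2 gives, for every $N$,

$$\sum_{s\le t}\int E|r_s|\,dy_{1:s-1}\le C\delta_t.\tag{14}$$

It also shows that $\int E|q_s|\,dy_{1:s-1}$ and $\int E|\sigma_s|\,dy_{1:s}$ are at most one.

Let $\Gamma_s=g_s\,(\Gamma_{s-1}K_s)$, with $\Gamma_0=\mu_0$, be the unnormalized exact filter. Then

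$$\Gamma_s-\sigma_s=g_s\big[(\Gamma_{s-1}-\sigma_{s-1})K_s+r_s-\Delta_s\big]-\Delta_s'.\tag{15}$$

Both samples are drawn from $\{\phi_s\in J_s\}$. On that set, $g_sK_{s+1}$, $g_s$ and $K_{s+1}$ are bounded by $G$, $\int G\,dx'$ and $\int G\,dy$, respectively. A sample mean of a function bounded by $H$ has mean absolute error at most $H/\sqrt N$. Consequently,

$$\int E|(g_s\Delta_s)K_{s+1}|\,dy_{1:s}\le\frac\kappa{\sqrt N},\qquad\int E|\Delta'_sK_{s+1}|\,dy_{1:s}\le\frac\kappa{\sqrt N}.$$

The same bounds hold for $(g_s\Delta_s,f)$ and $(\Delta'_s,f)$.

Applying a Markov kernel does not increase variation. Multiplying by $g_s$ and integrating over $y_s$ preserves it. Iterating (15) and using (14), we obtain

$$\int E|(\Gamma_t-\sigma_t,f)|\,dy_{1:t}\le C\delta_t+\frac{2\kappa t}{\sqrt N}.$$

Finally, $|\Gamma_t|$ is the density of $Y_{1:t}$, and

$$|\Gamma_t|\,(\nu_t-\widehat\nu_t^N,f)=(\Gamma_t-\sigma_t,f)-(\Gamma_t-\sigma_t,1)\,(\widehat\nu^N_t,f).$$

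Apply the preceding bound to $f$ and to $1$. □

The envelope condition holds when $\phi_t$ is the identity, the windows have bounded diameter, and the model has fixed Lipschitz maps and fixed nondegenerate additive Gaussian noises. The constant $\kappa$ may be large in high dimension. The sampling term in (13), unlike the truncation factor, grows with $t$.

### C. Performance Limits

An *online rule* chooses $J_t\in\mathcal J$ using $\mu_0$, the model components $(K_s,g_s,\phi_s)_{s\le t}$, the past observations and a random seed. Its memory and computation are unrestricted. The dispersed filter is such a rule.

**Theorem 4.** *Let $\delta>0$ and $0<p<\min\{1,C\delta\}$, where $C=\infty$ is allowed. For every online rule, there are a time $t$ and a finite-state, time-varying model, with uninformative observations and with $\phi_s$ allowed to take the value $*$, such that:*

*(i) some deterministic constraint sequence has $\delta_t\le\delta$, and some competitor has $E\Lambda_t'\le\delta$;*

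*(ii) the state leaves the rule's windows by time $t$ with probability at least $p$;*

*(iii) PoDeT with these windows has mean total variation error at least $p$ at time $t$.*

*Proof.* Choose $p'$ strictly between $p$ and $\min\{1,C\delta\}$, and an infeasible $F$ with $p'(1-\alpha(F))\le\delta$.

The game defining $\alpha(F)$ is finite and has rational payoffs. By the minimax theorem, there are constraints $I^1,\dots,I^n$, possibly repeated, such that each $z\in F$ belongs to at least $m$ of them, where $m/n=\alpha(F)>0$. For each $z$, choose an $m$-element set $A_z\subset\{1,\dots,n\}$ such that $z\in I^\xi$ for all $\xi\in A_z$. Put $B=\binom nm$.

*The model.* Fix integers $L$ and $M$. There is an absorbing state $o$, at which $\phi_s=*$ always. The other states are triples $(w,A,z)$, where $w$ is a word over $\{1,\dots,M\}$ of length at most $L$, $A$ is an $m$-element subset of $\{1,\dots,n\}$, and $z\in F$.

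Initially, the state is $o$ with probability $1-p'$. Otherwise it is uniform among triples whose word has length $L$. To each nonempty word $w$, attach a permutation $\pi_w$ of $\{1,\dots,n\}$. There are $L$ stages, each consisting of two parts.

1. In one *merging* step, $(wi,A,z)$ moves to $(w,\pi_{wi}(A),z')$, where $z'$ is uniform on $F$. In this step $\phi_s\equiv*$.
2. There follows one *test* step for each word $w$ of the current length. The state does not move. We set $\phi_s(w,A_z,z)=z$ for $z\in F$, and $\phi_s=*$ elsewhere.

Let $t$ be the last time of stage $L$.

*The constraints.* Put $\xi_\emptyset=1$ and $\xi_{wi}=\pi_{wi}^{-1}(\xi_w)$. At the test of $w$, use $I^{\xi_w}$. Merging preserves the property $\xi_w\in A$, which initially has probability $m/n$ given $X_0\ne o$. A trajectory with this property violates no constraint. Thus $\delta_t\le p'(1-m/n)\le\delta$.

A competitor can use the same sets until its first loss. It then knows $A$, whose later evolution is deterministic. Using $I^\xi$ with $\xi$ in the current $A$, it has no further loss. This proves (i) for every choice of permutations.

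*The online rule.* Choose the permutations independently and uniformly. Given them, the seed, and $X_0\ne o$, let $S_j$ be the probability of staying in all windows through stage $j$. Thus $S_0=1$.

At the start of stage $j$, let $W_{wi}(A)$ be the surviving mass with components $(wi,A)$. After merging, the corresponding masses are

$$V_w(A)=\sum_{i=1}^MW_{wi}(\pi_{wi}^{-1}A).$$

The permutations in this sum are independent of all earlier decisions. Conditionally on the seed and the earlier stages, the summands are independent and lie in $[0,h]$, where $h=M^{-(L-j+1)}$. Hence $V_w(A)$ has mean $|V_w|/B$ and variance at most $Mh^2$, where $|V_w|=\sum_AV_w(A)$ does not depend on these permutations. Bounding the largest deviation by the Euclidean norm gives, conditionally,

$$E\min_AV_w(A)\ge|V_w|/B-h\sqrt{BM}.$$

At the test of $w$, the window omits some point of $F$. This removes mass at least $\min_AV_w(A)/|F|$. Summing over the $1/(Mh)$ words,

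$$ES_j\le\Big(1-\frac1{B|F|}\Big)ES_{j-1}+\frac{\sqrt{B/M}}{|F|}.$$

It follows that

$$ES_L\le\Big(1-\frac1{B|F|}\Big)^L+\frac{B^{3/2}}{\sqrt M}.\tag{16}$$

Given $\varepsilon>0$, take $L$ and $M$ large enough that this is at most $\varepsilon$. Then fix permutations for which the mean of $S_L$ over the seed is at most $\varepsilon$.

The probability of leaving the windows is at least $p'(1-\varepsilon)$. The true posterior gives $\{x\ne o\}$ probability $p'$, whereas PoDeT gives it probability at most $p'S_L/(1-p')$. Its mean error is therefore at least $p'-p'\varepsilon/(1-p')$. A small $\varepsilon$ gives (ii) and (iii). □

Together, Theorems 1 and 4 identify the minimax value. Over all models admitting $\delta_t\le\delta$, the best guarantee for PoDeT with windows chosen online is exactly $\min\{1,C\delta\}$. Since $E\Lambda_t$ is at least the probability of a first loss, the constant in Theorem 2 is also optimal.

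For (i) and (ii), the value $*$ is unnecessary whenever $I^1,\dots,I^n$ have a common point. We may replace $*$ by that point, since a window that omits it only removes more mass. This covers intervals with $v_0\le v<2v_0$, using $F=\{-v_0,v_0\}$ and the point $0$. It also covers Euclidean balls of equal radii, using the simplex of Proposition 1(b) and its center.

## IV. Examples

The following examples are computed exactly. Both use intervals of lengths $v_0\le v$ and uninformative observations.

### A. The Most Probable Interval

The bound of [1] suggests choosing the window that discards the least mass. Consider the states $-v_0,0,v$, with $\phi_t(x)=x$. Let $0<\varepsilon<\delta<1/2$. Initially, the state is $v$ with probability $\delta$, and $0$ otherwise. At each step, state $0$ jumps to $-v_0$ with probability $\varepsilon$. The other two states are absorbing.

The constraint $[-v_0,0]$ has $\delta_\infty=\delta$. No window contains both extreme states. The most probable window is always $[0,v]$, because the weight of $v$ stays at least $\delta$ while the new weight of $-v_0$ is at most $\varepsilon$.

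This filter discards at most a fraction $\varepsilon$ of its mass per step. Nevertheless, it converges to the point mass at $v$, and its error tends to $1-\delta$. With restarts, its expected number of losses also tends to $1-\delta$, against $\delta$ for a competitor. Both ratios are unbounded as $\delta\to0$, however large $v/v_0$ is.

The equal-tailed rule removes equal masses from $-v_0$ and $v$ until the mass at $v$ is exhausted, and then removes nothing. It discards exactly $2\delta$ in total, and its error tends to $\delta$.

### B. Planning with the Whole Model

Theorem 4 concerns rules that do not see the future model. For $v_0\le v<2v_0$, there is also a computational obstacle when the whole model is known.

Given a graph, let the state be constant in time and uniform on its vertices. Devote one time step to each edge, mapping its endpoints to $-v_0$ and $v_0$ and all other vertices to $0$. The vertices that leave any given sequence of windows form a vertex cover. Conversely, every vertex cover gives a constraint sequence violated only on that cover.

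Thus a polynomial-time planner with exit probability at most $\beta\min\delta_t$ would approximate minimum vertex cover within the factor $\beta$. For each fixed $\beta<2$, this approximation is NP-hard under the Unique Games Conjecture [11]. The recent preprint [12] establishes the same hardness without that conjecture.

## V. Conclusion

This letter determined the price of placing the constraining sets of a filter online. For observations generated by the model, dispersed truncation controls the mean error and the expected number of track losses within the factor $C$ of the best constraints (Theorems 1 and 2). Under an envelope condition, the error bound extends to finitely many particles (Theorem 3). No online rule improves the factor when constraints may be inactive (Theorem 4). For intervals, the resulting rule is to cut equal probabilities from the two tails.

We do not claim these bounds for arbitrary fixed observation sequences. For general families, Lemma 1 gives existence rather than an efficient algorithm. We also leave open the best randomized factor for much wider windows when the constraint is always active.
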